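# The Competitive Ratio of Online Convex Optimization with a Ramp Reserve

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with ramp constraints on $N$ coordinates, where the costs are quadratic with an arbitrary fixed Hessian. An algorithm with $W$ steps of lookahead and the same ramp limits as the offline optimum has optimal competitive ratio $\Theta(T/W)$ over $T$ rounds. We show that a small ramp reserve removes the dependence on $T$. If the online limits are larger by a factor $1+\varepsilon$, then an algorithm with no predictions has competitive ratio $(\log N/\varepsilon)^2$, up to factors polylogarithmic in this quantity. The bound does not depend on the horizon, the ramp limits, or the conditioning of the Hessian. Unless $\varepsilon$ is polynomially small in $N$, a lower bound of the same order holds for every online algorithm with any finite lookahead. In particular, a reserve of order $\log N$ is necessary and sufficient for a ratio bounded by an absolute constant.**

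## I. Introduction

A power system operator sets the outputs of many generators, round after round, without knowing future demand. Each output can change only by a limited amount per round. Badiei, Li and Wierman [1] modeled this task as online convex optimization with *ramp constraints*. They bounded the competitive difference of Averaging Fixed Horizon Control (AFHC) [2] and gave a lower bound for a class of "forward looking" algorithms. They left open what arbitrary online algorithms can achieve, including those that use the whole history.

Their bounds yield a competitive ratio only when the offline cost is assumed to be large. Without such an assumption there are two obstacles.

The first is that an algorithm that falls behind may never catch up. The natural remedy is a *reserve*: slightly more ramp capacity than a clairvoyant operator is given.

The second is that the constraints act on individual units, while the cost couples the units, often very stiffly. In economic dispatch, an imbalance between supply and demand can cost orders of magnitude more than a misallocation among generators. A guarantee that degrades with the condition number of the cost says little about such a problem.

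This paper asks what a reserve guarantees when nothing is assumed about the conditioning.

**Contributions of this paper:** We answer this question for quadratic costs with a fixed Hessian. For $N\ge2$ coordinates and reserve $\varepsilon>0$, let

$$\Lambda \triangleq 2+\varepsilon^{-1}\ln(N+1/\varepsilon). \tag{1}$$

We prove that the optimal competitive ratio $\alpha$, in the worst case over Hessians, satisfies

$$c\,\frac{\Lambda^2}{\ln^2\Lambda}\ \le\ \alpha\ \le\ C\,\Lambda^2\ln\Lambda$$

for absolute constants $c,C>0$. The upper bound (Theorem 2) uses no predictions and holds for all horizons at once. The lower bound (Theorem 5) holds for $\varepsilon\ge N^{-1/20}$ and allows randomization, unlimited memory and any finite lookahead. With no reserve, the optimal ratio is $\Theta(T/W)$ (Theorem 4).

Our algorithm is explicit when the input has a known distribution. The worst-case algorithm follows by minimax duality, and we do not claim that it is computationally efficient.

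**Related literature:** When movement is penalized rather than constrained, horizon-free competitive ratios are well understood [2], [3], [4]. Much less is known under hard limits. Shi, Lin and Fahmy [5] compute affine policies for ramp-constrained problems with a prescribed uncertainty set. Lin et al. [6] bound the dynamic regret of constrained Model Predictive Control under regularity assumptions on the active constraints. Patel [7] studies dynamic regret under a budget on total movement.

Speed augmentation is due to Kalyanasundaram and Pruhs [8]. The closest work to ours is the mobile server problem of Feldkord and Meyer auf der Heide [9]. They show that a speed-limited server has no horizon-free ratio, and that with speed $1+\varepsilon$ its ratio lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-3/2})$. In their model, cost and speed are measured in the same Euclidean norm. Here the two geometries are unrelated.

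The proofs use several classical tools: minimax duality as used in online learning [10], the John–Nirenberg stopping argument [11], and good-$\lambda$ inequalities [12]. An adversary that moves perpendicular to a running sum is also a known device [13]. The new ingredients are a schedule that corrects old mistakes at all time scales within one reserve, and a lower bound construction that makes the time scales compete for that reserve.

## II. Problem Formulation

In each round $t\in[T]$ an action $x_t\in\mathbb R^N$ is chosen, subject to $-\underline X^i\le x_t^i-x_{t-1}^i\le\bar X^i$. As in the lower bounds of [1], the action space is all of $\mathbb R^N$.

We subtract $x_0$ and the drift given by the midpoints of the ramp intervals, and rescale each coordinate. A trajectory $z$ is then *feasible* if

$$z_0=0,\qquad z_t-z_{t-1}\in K\triangleq[-1,1]^N. \tag{2}$$

The costs are

$$c_t(x)=|x-y_t|_Q^2\triangleq(x-y_t)^\top Q\,(x-y_t). \tag{3}$$

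Here $Q$ is a known positive semidefinite matrix, and the *targets* $y_t\in\mathbb R^N$ are arbitrary. This class is preserved by the normalization above. For a sequence $a$ we write $\|a\|^2=\sum_{t=1}^T|a_t|_Q^2$.

An online algorithm with *lookahead* $W\ge1$ chooses $x_t$ knowing $y_1,\dots,y_{t+W-1}$, so $W=1$ means no predictions. It has *reserve* $\varepsilon$ if

$$x_0=0,\qquad x_t-x_{t-1}\in(1+\varepsilon)K. \tag{4}$$

### A. Performance measures

Let $C_{\rm online}=\|x-y\|^2$, and let $C_{\rm offline}$ be the minimum of $\|z-y\|^2$ over feasible $z$.

**Definition 1.** *An algorithm is $\alpha$-competitive if $C_{\rm online}\le\alpha\,C_{\rm offline}$ for every horizon and every target sequence. We write $\alpha(N,\varepsilon,W)$ for the supremum over $Q$ of the best ratio attainable with reserve $\varepsilon$ and lookahead $W$.*

For randomized algorithms we use the expected cost on an input fixed in advance. Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are absolute.

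## III. An Online Algorithm

We begin by reducing adversarial inputs to stochastic ones. A *prior* is a finitely supported distribution on pairs $(y,z)$, where $y$ is a target sequence and $z$ is feasible.

**Lemma 1.** *Fix $Q,\varepsilon,W,T$ and $\Gamma$. Suppose that for every prior some deterministic online algorithm satisfies $\mathbb E\|x-y\|^2\le\Gamma\,\mathbb E\|z-y\|^2$. Then some deterministic online algorithm has ratio at most $\Gamma$ on horizon $T$. If $W=1$ and the hypothesis holds for all $T$, then one algorithm works for all $T$.*

### A. Defining Deferred Correction Control (DCC)

Fix a prior. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$. It is trivial for $t\le0$ and constant for $t\ge T$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $d_t=\mathbb E_t-\mathbb E_{t-1}$. Let $v_t=z_t-z_{t-1}$, with $v_t=0$ outside $[T]$.

The best estimate of the comparator is $m_t=\mathbb E_tz_t$. It satisfies

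$$m_t-m_{t-1}=\mathbb E_tv_t+\sum_{a\ge1}d_tv_{t-a}. \tag{5}$$

The first term lies in $K$ and is executed at once. The second consists of revisions to estimates of earlier moves, and must be executed from the reserve. DCC spreads a revision of age $a$ over about $Da$ rounds, where $D\ge2$ is an integer parameter.

*1) Split revisions by age.* Let $L_j=2^j$ for $j\ge0$. Let $\varphi_0$ be the indicator of $a=1$. For $j\ge1$, let $\varphi_j$ be the tent function that equals $1$ at $L_j$ and vanishes outside $(L_j/2,2L_j)$. These functions sum to $1$ on the positive integers. Define

$$g_{j,t}=\sum_{a\ge1}\varphi_j(a)\,d_tv_{t-a}.$$

A *cell* of level $j$ is an interval $I=(kL_j,(k+1)L_j]$ with $k\in\mathbb Z$. Its correction is $g_I=\sum_{t\in I}g_{j,t}$.

*2) Schedule the corrections.* Let $\tau_j(s)=L_j(\lfloor s/L_j\rfloor-D)$. The level-$j$ cells contained in $(\tau_{j+1}(s),\tau_j(s)]$ are *due* at time $s$. Each level has $D$ or $D+1$ due cells, and the due cells of all levels tile $(-\infty,s-D]$.

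Call $[uL_j,(u+1)L_j)$ the $u$-th *$j$-window*. The cell $I=(kL_j,(k+1)L_j]$ is due exactly in the $j$-windows

$$u=k+D+1,\ \dots,\ 2\lfloor k/2\rfloor+2D+1. \tag{6}$$

Thus it is due for $n_I\in\{DL_j,(D+1)L_j\}$ rounds. Its *rate* is $\gamma_I=g_I/n_I$.

*3) Serve the youngest first.* At time $s$, add up the rates of the due cells from the most recent to the oldest. Stop just after the running sum first exceeds $\varepsilon/4$ in sup norm, if it ever does. The cells added are *served*, and the other due cells are *blocked*. Let $r_s$ and $o_s$ be the total rates of the served and blocked cells, respectively.

*4) Recover what was blocked.* Fix an orthonormal eigenbasis of $Q$, and let $\delta=\varepsilon/(2\sqrt N)$. Starting from $h_0=0$, move each coordinate of $h_s$ in this basis as far as possible toward the same coordinate of $\sum_{t\le s}o_t$, by at most $\delta$ per round.

The action of DCC is

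$$x_s=\sum_{t\le s}(\mathbb E_tv_t+r_t)+h_s. \tag{7}$$

### B. Analyzing Deferred Correction Control (DCC)

The following theorem shows that DCC follows a random feasible trajectory nearly as well as the trajectory can be estimated.

**Theorem 1.** *Let $0<\varepsilon\le\ln N$ and $D=\lceil C_0\Lambda^2\ln\Lambda\rceil$, where $C_0$ is a sufficiently large absolute constant. For every $Q$ and every prior, DCC uses no predictions, obeys (4), and satisfies*

$$\mathbb E\|x-m\|^2\lesssim D\;\mathbb E\|z-m\|^2.$$

Together with Lemma 1, this gives our main upper bound.

**Theorem 2.** *For every $N\ge2$, $\varepsilon>0$ and positive semidefinite $Q$, there is a deterministic online algorithm with reserve $\varepsilon$ and no predictions such that, for all horizons and all targets,*

$$C_{\rm online}\le C\Lambda^2\ln\Lambda\cdot C_{\rm offline}.$$

Three points help to interpret this result.

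First, there is no additive term, and no bound on the targets or gradients is needed.

Second, the square has a simple origin. Revisions are martingale differences. Deferring them by a factor $D$ multiplies the squared error by $D$, while cancellation reduces the ramp they require to about $D^{-1/2}$. This ramp has exponential tails, so controlling $N$ coordinates calls for $\varepsilon\sqrt D\approx\ln N$.

Third, the number of time scales does not enter the bound. The revisions of a single move $v_t^i$ have total variance at most $1$, however many scales they span. On a long horizon the reserve will still overflow from time to time. Serving the youngest cells first ensures that a correction is unlikely to be blocked, even conditionally on its own size.

### C. Beyond the basic model

The same proof covers coupled limits, time-varying limits, non-quadratic costs and noisy observations.

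**Theorem 3.** *Let $P=\{v:|\langle a_i,v\rangle|\le1,\ i\in[N]\}$ be a bounded polytope. Suppose that the offline increment in round $t$ must lie in a nonempty compact convex set $K_t\subseteq P$, revealed in that round, and that the online increment must lie in $K_t+\varepsilon P$. Suppose also that $c_t(y_t)\ge0$ and, for some $\kappa\ge1$,*

$$|x-y_t|_Q^2\le c_t(x)-c_t(y_t)\le\kappa\,|x-y_t|_Q^2.$$

*Then some online algorithm that sees only an estimate $\tilde y_t$ of $y_t$ in round $t$ guarantees*

$$C_{\rm online}\le C\kappa\Lambda^2\ln\Lambda\,\big(C_{\rm offline}+\|\tilde y-y\|^2\big).$$

The parameter $\kappa$ measures how far the costs deviate from one fixed quadratic form. It is unrelated to the condition number of $Q$.

## IV. A General Lower Bound

The bounds in this section apply to all online algorithms, including randomized ones.

### A. Without a reserve

**Theorem 4.** *Let $\varepsilon=0$ and $T\ge4W$. For every $Q$, some algorithm has ratio at most $(1+\sqrt{T/W})^2$ on horizon $T$. For $Q=I$, every algorithm has ratio at least $T/(16W)$.*

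Thus lookahead alone gives a constant ratio only when it covers a constant fraction of the horizon. The lower bound adapts a construction from [9].

### B. With a reserve

**Theorem 5.** *For every $N\ge2$, $\varepsilon\ge N^{-1/20}$ and $W\ge1$,*

$$\alpha(N,\varepsilon,W)\ge c\,\Lambda^2/\ln^2\Lambda.$$

For fixed $\varepsilon$ and any $W$, the optimal ratio is therefore $(\log N)^{2+o(1)}$. It stays bounded as $N\to\infty$ if and only if $\varepsilon=\Omega(\log N)$.

In the construction, the comparator performs planar random walks of $G$ steps at $n$ nested time scales. An algorithm with ratio much smaller than $G$ must spend a ramp of order $G^{-1/2}$ on correcting each walk. Stiff penalties link the walks to auxiliary coordinates. These coordinates allow the comparator to perform all $n$ walks at once, but force the corrections to share one reserve. Hence $\varepsilon\gtrsim n/\sqrt G$, while $\ln N\lesssim n\ln G$.

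## V. An Example: Economic Dispatch

The dispatch model in [1] has costs

$$c_t(x)=\sum_i\big(a^i(x^i)^2+b^ix^i+c^i\big)+\eta\Big(\text{demand}_t-\sum_ix^i\Big)^2.$$

After its minimum is subtracted, this cost has the form (3) with $Q=\operatorname{diag}(a)+\eta\mathbf 1\mathbf 1^\top$. The condition number diverges as the balance penalty $\eta$ grows.

Theorem 2 bounds the ratio of online to offline excess cost uniformly in $\eta$, the generator parameters and the demand. The bound is unchanged if we add any number of quadratic penalties on linear balance equations. It does not cover the hard capacity limits that the case study in [1] also imposes.

## VI. Conclusion

For quadratic costs with a fixed Hessian, a reserve $\varepsilon$ reduces the optimal competitive ratio from $\Theta(T/W)$ to about $(\log N/\varepsilon)^2$, whatever the conditioning. In the worst case, no finite lookahead improves on this order.

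Several questions remain. The most important is whether an efficient algorithm attains Theorem 2. Our two bounds differ by a factor $\ln^3\Lambda$, and Theorem 5 does not cover $\varepsilon<N^{-1/20}$. Hard capacity limits also require new ideas, because projecting onto them can increase an ill-conditioned cost sharply.

## VII. Appendix

### A. Proof of Lemma 1

A deterministic algorithm assigns an increment in $(1+\varepsilon)K$ to each round and observed history. The algorithms therefore form a convex set that is compact in the product topology. For each pair $(y,z)$, the function

$$F_{y,z}=\|x-y\|^2-\Gamma\|z-y\|^2$$

is convex and continuous on this set, and depends on finitely many coordinates.

The minimax theorem [14] states that $\min\max=\max\min$ for a continuous convex–concave function on a product of compact convex sets. For any finite family of pairs, it gives

$$\min_{\rm alg}\ \max_{(y,z)}F_{y,z}=\max_{\rm prior}\ \min_{\rm alg}\ \mathbb EF_{y,z}\le0.$$

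So the closed sets $\{F_{y,z}\le0\}$ have the finite intersection property, and some algorithm lies in all of them.

For the last claim, allow histories of every length. Extend any finite family of pairs to a common horizon by keeping $z$ constant and setting $y=z$ in the added rounds. When $W=1$, this can only increase $F_{y,z}$, so the same argument applies. ∎

### B. Proof of Theorem 1

Fix a vector $q$ of the chosen eigenbasis, and write $\hat a=\langle q,a\rangle$. Then $|\hat a|\le\sqrt N\|a\|_\infty$. Let

$$V=\sum_{t=1}^T\mathbb E(\hat z_t-\hat m_t)^2.$$

We prove $\sum_s\mathbb E(\hat x_s-\hat m_s)^2\lesssim DV$. Weighting by the eigenvalues and summing over $q$ then gives the error bound. We let DCC run forever. Only finitely many $g_{j,t}$ are nonzero.

*1) The size of the revisions.*

**Lemma 2.** *Let $J$ be an interval of rounds.*

*(a) $\sum_{j,t}L_j\,\mathbb E\hat g_{j,t}^2\le8V$.*

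*(b) Both $\sum_{t\in J}g_{j,t}$ and $\sum_{t\in J}\sum_{l<j}g_{l,t}$ have sup norm at most $2|J|+4L_j$.*

*(c) For each coordinate $i$ and each $t_0<\min J$,*

$$\sum_{l<j}\sum_{t\in J}\mathbb E_{t_0}(g^i_{l,t})^2/L_l\le|J|+L_j.$$

*Proof.* (a) Summation by parts gives

$$g_{j,t}=\sum_{a\ge1}(\varphi_j(a)-\varphi_j(a-1))\,d_tz_{t-a}.$$

The coefficients are supported on $(L_j/2,2L_j]$, and their squares sum to at most $4/L_j$. Each $a$ lies in at most two of these supports. By Cauchy–Schwarz,

$$\sum_jL_j\hat g_{j,t}^2\le8\sum_{u<t}(d_t\hat z_u)^2.$$

Now use $\sum_{t>u}\mathbb E(d_t\hat z_u)^2\le\mathbb E(\hat z_u-\hat m_u)^2$.

(b) Let $\varphi$ be $\varphi_j$ or $\sum_{l<j}\varphi_l$. It takes values in $[0,1]$, and its superlevel sets are intervals. Hence, for fixed $u$, the sum $\sum_{t\in J}\varphi(t-u)d_tv_u$ is an average of differences $\mathbb E_{t'}v_u-\mathbb E_{t''}v_u$. Its sup norm is therefore at most $2$. At most $|J|+2L_j$ values of $u$ contribute.

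(c) Since $\sum_a\varphi_l(a)\le L_l$, we have

$$(g^i_{l,t})^2/L_l\le\sum_a\varphi_l(a)(d_tv^i_{t-a})^2.$$

Also, $\sum_{l<j}\varphi_l(a)\le\mathbf 1[a<L_j]$. So at most $|J|+L_j$ values of $u=t-a$ contribute, and each has $\sum_{t\in J}\mathbb E_{t_0}(d_tv_u^i)^2\le1$. ∎

By (b), $\|g_I\|_\infty\le6L_j$ and $\|\gamma_I\|_\infty\le6/D$.

Define the backlog that level $j$ would have if nothing were blocked:

$$f^j_s=\sum_{t\le s}\Big(g_{j,t}-\sum_{I\text{ of level }j\text{ due at }t}\gamma_I\Big),\qquad f_s=\sum_jf^j_s.$$

By (6), $f_s^j=\sum_{t\le s}\beta_{j,t,s}\,g_{j,t}$ with deterministic coefficients in $[0,1]$ that vanish when $s-t\ge4DL_j$. For fixed $s$, the coefficients are constant on the elapsed part of each cell, and at most $4D$ cells contribute. Thus

$$\|f_s^j\|_\infty\le24DL_j. \tag{8}$$

Terms with different $t$ are orthogonal, so

$$\sum_s\mathbb E\hat f_s^2\le4D\sum_t\sum_{j,l}\min(L_j,L_l)\,\mathbb E|\hat g_{j,t}\hat g_{l,t}|\lesssim DV. \tag{9}$$

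The last step uses $\min(L_j,L_l)=2^{-|j-l|/2}\sqrt{L_jL_l}$ and Lemma 2(a).

*2) Overflows are rare.* Let $\sigma=(150\log_2D/D)^{1/2}$.

**Lemma 3.** *Let $s$ be uniform on a $j$-window and independent of $(y,z)$. The values $\tau_j,\tau_{j+1}$ are constant on this window. Let $t_0\in[\tau_{j+1},\tau_j]$ be a multiple of $L_j$. Let $M$ be the largest sup norm of a sum of rates over consecutive cells that are due at $s$ and contained in $(t_0,\infty)$. Then, for all $\lambda\ge0$,*

$$\Pr(M>\lambda\mid\mathcal F_{t_0})\le4Ne^{-\lambda/(6\sigma)}.$$

*Proof.* Fix a coordinate $i$, and expose the cells in chronological order as follows. For $l=j,j-1,\dots,0$, first reveal the $l$-window containing $s$. This determines the due cells of level $l$. Then reveal $\mathcal F_t$ at the right endpoint of each of these cells after $t_0$, in turn. The cells are adjacent, so the partial sums of $\gamma_I^i$ form a martingale. Its steps are at most $6/D\le\sigma$.

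We claim that, at every stage, its remaining conditional variance is at most $\sigma^2$. Suppose that the $l$-window $J$ and $\mathcal F_t$ have been revealed.

There are at most $1+\log_2D$ levels $k\le l$ with $DL_k>L_l$. Each contributes at most $(D+1)(6/D)^2\le72/D$.

Now consider the levels with $DL_k\le L_l$. The cells of these levels that are due at some time in $J$ lie after $t$, in an interval of length at most $5L_l$. Each is due at $s$ with probability at most $n_I/L_l$. By orthogonality and Lemma 2(c), they contribute at most

$$\frac1{L_l}\sum_I\frac{\mathbb E_t(g_I^i)^2}{n_I}\le\frac{6L_l}{DL_l}=\frac6D.$$

This proves the claim.

By the $L^2$ maximal inequality, from any stopping time the martingale moves by $2\sigma$ or more with conditional probability at most $1/4$. It has moved by at most $3\sigma$ when this first happens. Restarting $k$ times shows that its absolute value ever exceeds $3k\sigma$ with probability at most $4^{-k}$.

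A sum over consecutive cells is a difference of two partial sums. A union bound over $i$ therefore gives the bound $N4^{-\lfloor\lambda/(6\sigma)\rfloor}$. ∎

Set $\theta=\varepsilon/4$ and $\zeta=\delta^2/(N^2D^3)$. Since $\varepsilon\le\ln N\le\sqrt N$, we have $\delta\le1/2$ and $\zeta\le\delta/16$. For large $C_0$,

$$6/D\le\theta,\qquad 4N^{3/2}(1+\theta+6\sigma)\,e^{-\theta/(6\sigma)}\le\zeta. \tag{10}$$

Indeed, with $B=N+1/\varepsilon\ge2$, we have $\theta/\sigma\gtrsim(C_0/\ln C_0)^{1/2}\ln B$. The prefactor in (10), divided by $\zeta$, is at most $C_0^3B^{C}$.

By the stopping rule and (10), every running sum of served rates has sup norm at most $\varepsilon/2$. Also, $\|h_s-h_{s-1}\|_2\le\sqrt N\delta=\varepsilon/2$ and $\mathbb E_sv_s\in K$. Hence DCC obeys (4). Its action $x_s$ is $\mathcal F_s$-measurable by construction.

*3) The blocked corrections.* Write $\hat o_s=\hat o_s^{<j}+\hat o_s^{\ge j}$ according to the levels of the blocked cells, and let $A_j=\sum_s\mathbb E(\hat o_s^{\ge j})^2$.

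**Lemma 4.**

*(a) $\sum_jL_j^2A_j\le64\,\zeta V$.*

*(b) For each $j$-window $J$, with $\tau$ the value of $\tau_j$ on $J$, we have $\mathbb E_\tau\sum_{s\in J}|\hat o_s^{<j}|\le\zeta L_j$.*

*(c) For each interval $J$ with $|J|\le2DL_j$, we have $|\sum_{s\in J}\hat o_s^{<j}|\le57NDL_j$.*

*Proof.* (a) Whether $I$ is blocked depends only on younger cells. Apply Lemma 3 in each window in which $I$ is due, with $t_0$ the right endpoint of $I$. Given $\mathcal F_{t_0}$, which determines $\gamma_I$, the cell is blocked in at most $\zeta n_I$ rounds in expectation.

By Cauchy–Schwarz,

$$(\hat o_s^{\ge j})^2\le2(D+1)\sum_{l\ge j}2^{l-j}\sum_{I\text{ of level }l\text{ blocked at }s}\hat\gamma_I^2.$$

Since $n_I\ge DL_l$, this gives

$$A_j\le4\zeta L_j^{-1}\sum_{l\ge j}\sum_t\mathbb E\hat g_{l,t}^2.$$

Multiply by $L_j^2$, sum over $j$, and use Lemma 2(a).

(b) Take $t_0=\tau$ in Lemma 3. The blocked cells of level below $j$ are consecutive, and there are none unless $M>\theta$. Hence $|\hat o_s^{<j}|\le\sqrt N\,M\,\mathbf 1[M>\theta]$. Integrate the tail bound and use (10).

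(c) Over $J$, the total due rate of the levels below $j$ equals their total revision minus the change in their backlog. By Lemma 2(b) and (8), its sup norm is at most

$$2|J|+4L_j+48DL_j\le56DL_j.$$

In each round, the served part from these levels is one of the running sums. Its total over $J$ thus has sup norm at most $\varepsilon|J|/2\le\sqrt NDL_j$. Subtract, and multiply by $\sqrt N$. ∎

*4) The recovery queue.* Let $b_s=0$ for $s\le0$, and $b_s=(b_{s-1}+\hat o_s-\delta)^+$ for $s\ge1$, where $a^+=\max\{a,0\}$. This process is adapted, bounded, and zero after some deterministic time.

**Lemma 5.** $\sum_s\mathbb Eb_s^2\lesssim V$.

*Proof.* For $R\in\{2^k:k\in\mathbb Z\}$, let $\nu(R)=\mathbb E\,\#\{s:b_s>R\}$. Put $H=60ND$. Let $j=j(R)$ be the largest $j\ge1$ with $8HL_j\le R$, or $0$ if there is none. We claim that

$$\nu(R)\le\frac{2\zeta}{\delta}\,\nu(R/2)+\frac{17D}{\delta^2}A_j. \tag{11}$$

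The recursion for $b$ gives

$$(b_s-R)^+-(b_{s-1}-R)^++\delta\,\mathbf 1[b_s>R]\le|\hat o_s|\,\mathbf 1[b_s>R]. \tag{12}$$

Summed over all $s$, the left side has expectation $\delta\nu(R)$. We also have

$$\sum_s\mathbb E\,|\hat o_s^{\ge j}|\,\mathbf 1[b_s>R]\le\frac\delta2\nu(R)+\frac{A_j}{2\delta}. \tag{13}$$

When $j=0$, these two inequalities prove (11).

Suppose that $j\ge1$. For a $j$-window $J$, let $\tau$ be the value of $\tau_j$ on $J$, and define

$$J^*=(\tau,\max J],\qquad S_J=\sum_{s\in J^*}|\hat o_s^{\ge j}|.$$

Then $|J^*|\le2DL_j$. For $s'<s$, the difference $b_s-b_{s'}$ lies between $\sum_{s'<t\le s}(\hat o_t-\delta)$ and $\max_{s'\le u\le s}\sum_{u<t\le s}(\hat o_t-\delta)$. Lemma 4(c) therefore gives

$$|b_s-b_{s'}|\le HL_j+S_J\le R/8+S_J\qquad\text{for }s,s'\in[\tau,\max J]. \tag{14}$$

Call $J$ *wild* if $S_J>R/8$. For a wild window, Cauchy–Schwarz gives

$$L_j\le S_J\le8S_J^2/R\le\sum_{s\in J^*}(\hat o_s^{\ge j})^2.$$

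Each round lies in at most $2D$ of the intervals $J^*$. Hence

$$\mathbb E\sum_{J\text{ wild}}L_j\le\mathbb E\sum_{J\text{ wild}}S_J\le2DA_j. \tag{15}$$

On a wild window, (14) bounds the sum of the left side of (12) by $R/8+S_J+L_j\le3S_J$. On any other window, (14) shows that $b_s>R$ forces $b_\tau>3R/4$. There, the sum of the right side of (12) is at most

$$\sum_{s\in J}|\hat o_s^{\ge j}|\,\mathbf 1[b_s>R]+\mathbf 1[b_\tau>3R/4]\sum_{s\in J}|\hat o_s^{<j}|.$$

Since $b_\tau$ is $\mathcal F_\tau$-measurable, Lemma 4(b) bounds the expectation of the last term by $\zeta L_j\Pr(b_\tau>3R/4)$. If $b_\tau>3R/4$, then either $J$ is wild or $b_s>R/2$ throughout $J$. Thus

$$\sum_JL_j\Pr(b_\tau>3R/4)\le\nu(R/2)+2DA_j.$$

Combining these bounds with (13) and (15) yields

$$\delta\nu(R)\le6DA_j+\frac\delta2\nu(R)+\frac{A_j}{2\delta}+\zeta\big(\nu(R/2)+2DA_j\big),$$

which implies (11).

Finally, let $Z=\sum_RR^2\nu(R)$. This is finite, and $\sum_s\mathbb Eb_s^2\le4Z$. Multiply (11) by $R^2$ and sum over $R$. Since $8\zeta/\delta\le1/2$ and $R<16HL_{j(R)}$, Lemma 4(a) gives

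$$Z\lesssim\frac{DH^2}{\delta^2}\sum_jL_j^2A_j\lesssim\frac{N^2D^3}{\delta^2}\,\zeta V=V.\qquad∎$$

*5) Completing the proof.* Define $b'_s$ in the same way as $b_s$, with $-\hat o_s$ in place of $\hat o_s$. Lemma 5 applies to it as well.

Let $w_s=\sum_{t\le s}\hat o_t-\hat h_s$. By Step 4 of DCC, $w_s$ is obtained by moving $w_{s-1}+\hat o_s$ toward zero by $\delta$, stopping at zero. Induction gives $-b'_s\le w_s\le b_s$.

By (5) and (7), $\hat m_s-\hat x_s=\hat f_s+w_s$. The theorem now follows from (9) and Lemma 5. ∎

### C. Proofs of Theorems 2 and 3

For Theorem 2, we may assume $\varepsilon\le\ln N$. Any additional reserve can be left unused, and $\Lambda$ is already bounded at $\varepsilon=\ln N$.

Since $y_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\|z-y\|^2=\mathbb E\|z-m\|^2+\mathbb E\|m-y\|^2.$$

Theorem 1 then gives $\mathbb E\|x-y\|^2\le\Gamma\,\mathbb E\|z-y\|^2$ with $1\le\Gamma\lesssim D$. Apply Lemma 1.

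For Theorem 3, the map $v\mapsto(\langle a_i,v\rangle)_i$ identifies $P$ with $K\cap E$ for a subspace $E\subseteq\mathbb R^N$. Include $K_t$ in the history. In Step 4 of DCC, use an orthonormal basis of $E$ that diagonalizes the quadratic form.

Then $\mathbb E_tv_t\in K_t$ by convexity, and all corrections lie in $E$. The rest of Appendix B uses only $v_t\in K$. Lemma 1 holds with increment sets $K_t+\varepsilon P$, taking $K_t=\{0\}$ in the added rounds.

Run the resulting algorithm on $\tilde y$. For every feasible $z$ we have $\|x-\tilde y\|^2\le\Gamma\|z-\tilde y\|^2$, and hence

$$\|x-y\|^2\le6\Gamma\big(\|z-y\|^2+\|\tilde y-y\|^2\big).$$

The assumed bounds on $c_t$ complete the proof. ∎

### D. Proof of Theorem 4

Fix a prior. For $0\le k<W$, the trajectory $x^k_t=\sum_{s\le t}\mathbb E_{s+k}v_s$ is feasible and uses lookahead $W$. It satisfies

$$\mathbb E_{t+k}z_t-x_t^k=\sum_{s\le t}d_{s+k}z_{s-1}.$$

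The terms on the right are orthogonal. Moreover,

$$\sum_{k<W}\sum_{s\le T}\mathbb E|d_{s+k}z_{s-1}|_Q^2\le\mathbb E\|z-m\|^2\le\mathbb E\|z-y\|^2.$$

So for some $k$,

$$\sum_t\mathbb E|\mathbb E_{t+k}z_t-x^k_t|_Q^2\le(T/W)\,\mathbb E\|z-y\|^2.$$

Jensen's inequality gives $\mathbb E|\mathbb E_{t+k}z_t-y_t|_Q^2\le\mathbb E|z_t-y_t|_Q^2$. The triangle inequality and Lemma 1 prove the upper bound.

For the lower bound, use one coordinate. Let $y_t^\pm=0$ for $t\le2W$ and $y_t^\pm=\pm t$ afterwards. The trajectories $z_t^\pm=\pm t$ cost at most $8W^3$.

The algorithm acts identically on the two inputs up to time $W$, so $x_t^+-x_t^-\le2(t-W)$ thereafter. Its two errors thus differ by at least $2W$ in every round $t>2W$. Its average cost over the two inputs is at least $W^2(T-2W)\ge W^2T/2$. ∎

### E. Proof of Theorem 5

We first prove a parametrized bound.

**Lemma 6.** *Let $G$ be a positive multiple of $4$, let $n>10\varepsilon\sqrt G$ be an integer, and let $N\ge G^{3n}$. Then $\alpha(N,\varepsilon,W)\ge10^{-4}G$ for every $W$.*

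*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Let $\ell_1=\lceil100(1+\varepsilon)W\rceil$ and $\ell_{j+1}=G\ell_j$. Let $T$ be any positive multiple of $\ell_{n+1}$.

*1) The walks.* At each level $j\in[n]$, divide time into *steps* of length $\ell_j$, and group them into *blocks* of $G$ steps. Thus, for $j<n$, a block at level $j$ is a step at level $j+1$. Give every step an independent uniform sign. In a block with signs $\omega_1,\dots,\omega_G$, set

$$\pi_0=(1+1/G)^{-G/2},\qquad\pi_k=\pi_{k-1}\big(1+\mathrm i\,\omega_k/\sqrt G\big).$$

This is a martingale. Its modulus is deterministic and at most $1$, and

$$|\pi_k|^2-|\pi_{k-1}|^2\ge1/(eG). \tag{16}$$

Since $\pi_k$ has at most $k+1$ possible values, $\pi_0,\dots,\pi_{G-1}$ take values in a set $\Pi$ of size at most $G(G+1)/2$.

For $t$ in the $k$-th step of a level-$j$ block, write $\pi^j(t)=\pi_{k-1}$ and $\omega^j(t)=\omega_k$. Let $\pi(t)=(\pi^1(t),\dots,\pi^n(t))$.

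*2) The planes.* For each $j\in[n]$ and each tuple $(p_{j+1},\dots,p_n)\in\Pi^{n-j}$, introduce a *plane of level $j$*, consisting of two coordinates. At time $t$, the *active* plane of level $j$ is the one indexed by $(\pi^{j+1}(t),\dots,\pi^n(t))$. It does not change during a level-$j$ block.

In the active plane, $z$ has increment $\mathrm i\,\omega^j(t)\pi^j(t)$, and $y_t$ is the position of $z$ just before the current step. In the inactive planes, $z$ is stationary and $y_t=z_t$.

*3) The auxiliary coordinates.* For $p\in\Pi^n$ and $S\subseteq[n]$, define

$$F_{p,S}(x)=\sum_{j\in S}\big\langle p_j,\ x^{(p_{j+1},\dots,p_n)}\big\rangle,\qquad u^p_t=\#\{t'\le t:\pi(t')=p\},$$

where the superscript on $x$ selects a plane. Introduce one coordinate for each pair $(p,S)$, and set

$$z_t^{p,S}=F_{p,S}(z_t)+u_t^p,\qquad y_t^{p,S}=F_{p,S}(y_t)+u_t^p.$$

We have used at most $4G^{2n-2}+(G(G+1))^n\le G^{3n}$ coordinates. Any remaining coordinates have $y=z=0$. Note that $y_t$ depends only on the signs of steps that ended before $t$.

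The trajectory $z$ is feasible. This is clear in the planes. For a coordinate $(p,S)$ there are two cases.

- If $p=\pi(t)$, every term of $F_{p,S}$ has zero increment, because $\langle p_j,\mathrm ip_j\rangle=0$. The counter $u^p$ increases by $1$.
- Otherwise, let $k$ be the largest index with $p_k\ne\pi^k(t)$. The terms with $j>k$ have zero increment for the same reason. The terms with $j<k$ involve inactive planes. The term $j=k$ changes by at most $1$, and $u^p$ does not change.

*4) The cost.* Define $Q$ by

$$|a|_Q^2=\sum_{j=1}^n\ell_j^{-2}\sum_{\text{planes }\mathcal P\text{ of level }j}|a^{\mathcal P}|^2+G^2\sum_{p,S}\big(a^{p,S}-F_{p,S}(a)\big)^2.$$

For $a=z_t-y_t$, the second sum vanishes, and each level contributes at most $1$ to the first. Hence $C_{\rm offline}\le nT$.

Suppose, for a contradiction, that some algorithm has

$$\mathbb EC_{\rm online}\le10^{-4}GnT. \tag{17}$$

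*5) All levels share one reserve.* Let $\Delta^j_t$ and $e_t^j$ be the components of $x_t-x_{t-1}$ and $x_t-y_t$ in the level-$j$ plane that is active at time $t$. Let $\rho_t$ be the largest absolute value of

$$x_t^{p,S}-F_{p,S}(x_t)-u_t^p$$

over all $(p,S)$. Then $\rho_0=0$ and $G^2\sum_t\rho_t^2\le C_{\rm online}$.

Apply (4) to the coordinate with $p=\pi(t)$ and $S=\{j:\langle\pi^j(t),\Delta_t^j\rangle>0\}$. Its counter increases by $1$, so

$$\sum_j\langle\pi^j(t),\Delta_t^j\rangle^+\le\varepsilon+\rho_t+\rho_{t-1}.$$

Summing over $t$, and using Cauchy–Schwarz and (17), we obtain

$$U\triangleq\sum_{j,t}\mathbb E\langle\pi^j(t),\Delta_t^j\rangle^+\le\varepsilon T+0.02\,\frac{nT}{\sqrt G}. \tag{18}$$

*6) Each level needs part of the reserve.* Fix a level-$j$ block $J$. In this step, $x_t$ and $y_t$ denote components in its active plane, and $\pi(t)$ denotes $\pi^j(t)$. Let $t^-$ lie in the first quarter of $J$ and $t^+$ in the last quarter.

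On $J$ we have $y_t=\bar y+\ell_j\sqrt G\,(\pi(t)-\pi_0)$, where $\bar y$ is determined before the block begins. Therefore

$$\mathbb E\langle\pi(t),y_t\rangle=\mathbb E\langle\pi_0,\bar y\rangle+\ell_j\sqrt G\,\big(|\pi(t)|^2-\pi_0^2\big).$$

By (16), this quantity increases by at least $\ell_j\sqrt G/(2e)\ge0.18\,\ell_j\sqrt G$ from $t^-$ to $t^+$.

Over the same period, $\mathbb E\langle\pi(t),x_t\rangle$ increases by

$$\sum_{t^-<t\le t^+}\mathbb E\langle\pi(t),\Delta^j_t\rangle+\sum_{t^-<t\le t^+}\mathbb E\langle\pi(t)-\pi(t-1),x_{t-1}\rangle.$$

A term of the second sum can be nonzero only if a step ends at $t-1$. The sign of that step is independent of the pair $(\pi(t-1),x_{t-W})$, because $x_{t-W}$ is chosen from $y_1,\dots,y_{t-1}$. So we may replace $x_{t-1}$ by $x_{t-1}-x_{t-W}$ in this term. The term is then at most $\sqrt2(1+\varepsilon)W/\sqrt G$. There are at most $G$ such terms, and their sum is at most $0.02\,\ell_j\sqrt G$.

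Comparing the two increases gives

$$\sum_{t\in J}\mathbb E\langle\pi(t),\Delta_t^j\rangle^+\ge0.16\,\ell_j\sqrt G-\mathbb E|e^j_{t^-}|-\mathbb E|e^j_{t^+}|.$$

Average over $t^-$ and $t^+$, and sum over the $T/(G\ell_j)$ blocks of each level. This yields

$$U\ge0.16\,\frac{nT}{\sqrt G}-\frac4G\sum_{j,t}\frac{\mathbb E|e^j_t|}{\ell_j}\ge0.16\,\frac{nT}{\sqrt G}-\frac4G\sqrt{nT\,\mathbb EC_{\rm online}}\ge0.12\,\frac{nT}{\sqrt G}.$$

With (18), this implies $\varepsilon\ge n/(10\sqrt G)$, contrary to the choice of $n$. So (17) fails, and some choice of signs gives a ratio above $10^{-4}G$. ∎

To deduce the theorem, note that every ratio is at least $1$ when $Q=I$, as a single very distant target shows. We may therefore assume that $\Lambda$ exceeds a large absolute constant. Put $\Lambda_0=\varepsilon^{-1}\ln N$. Since $\varepsilon\ge N^{-1/20}$, we have $\Lambda_0\le\Lambda\le2+2\Lambda_0$.

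Let $G$ be the largest multiple of $4$ with $\sqrt G\le c_1\Lambda_0/\ln\Lambda_0$, where $c_1$ is a small absolute constant. Let $n=\lfloor10\varepsilon\sqrt G\rfloor+1$. Then

$$30\,\varepsilon\sqrt G\ln G\le60c_1\ln N\le\tfrac12\ln N,\qquad G\le c_1^2N^{1/10}\ln^2N\le N^{1/6}.$$

Hence $3n\ln G\le\ln N$. Lemma 6 applies, and $G\gtrsim\Lambda^2/\ln^2\Lambda$. ∎
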